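# When Do an Expert's Causal Judgments Survive Repeated Combination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker often hears from experts one at a time, and folds each new causal model into the one that she already has. Friedenberg and Halpern (2018) defined a way of combining two causal models with different focus areas so that the result can explain the findings of both. We ask what is left of this guarantee when the operation is repeated. In general, two further experts suffice to turn any model into one that behaves like any other model on the same variables. Our main result is a graphical criterion, checkable in polynomial time, that is necessary and sufficient for the focus areas to guarantee that an expert's findings survive any number of later combinations. We also show that deciding whether one model can be obtained from another by repeated combination is NEXP-complete, and that the number of combinations needed with $n$ variables is $\Theta(n^2)$ in the worst case. Finally, deciding whether a given panel of experts can be combined in some order is $\Sigma_3^P$-complete.

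## 1 Introduction

Expert advice rarely arrives all at once. A health agency, for example, may maintain a causal model of a disease for years, revising it whenever a new specialist is consulted. The specialists' models may themselves summarize the work of earlier researchers. If each revision accounts for the model that it replaces, the agency might hope that its current model accounts for everything that went into it.

There are several approaches to combining causal models. Bradley, Dietrich, and List (2014) proved that no aggregation rule meets a certain list of natural requirements. Alrajeh, Chockler, and Halpern (2020) showed how to merge models that describe the same mechanisms at different levels of detail. The work closest to ours is that of Friedenberg and Halpern (2018) (FH from now on). They record, for each variable, which possible causes the expert examined. One model *dominates* another if it examines everything that the other does and can reproduce each of the other's findings in some context. FH accept a combination of two models only if it dominates both.

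Now consider three experts. The first finds that patients recover exactly when they are given a drug. The second examines both the drug and an enzyme, and finds that recovery depends only on the enzyme being present. She can explain the first expert's findings: the enzyme happened to be present in just the treated patients. The third studies the enzyme, and finds that it is present exactly when the drug is *not* given. If the experts are heard in this order, FH's rule accepts both combinations. Yet the final model says that the drug always prevents recovery.

FH noticed that their can-explain relation is not transitive, and Alrajeh, Chockler, and Halpern made the same observation about their own relation. Both papers recover transitivity by assuming that the models concerned are compatible. FH also define a notion of mutual compatibility that examines every subset of a panel. These checks need the original models, so they do not help a decision-maker who has kept only the combined one. As far as we know, the question of what repeated combination preserves has not been studied. It does not arise for the exact transformations of Rubenstein et al. (2017), which compose.

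We answer this question by analyzing the transitive closure of dominance. We show that there is exactly one pattern of focus areas that lets a finding be lost: two causal paths split and rejoin, and one of them contains a variable for which the expert examined none of the earlier variables on that path. If the pattern is absent, her findings survive any number of combinations. If it is present, two combinations can overturn them. We also show that the closure is much harder to decide than a single explanation, which FH proved to be $\Pi_2^P$-complete.

Some of these ideas have counterparts elsewhere. McKelvey (1976) showed that a sequence of majority votes can lead almost anywhere, and List (2004) studied how sequential judgments depend on their order. Our pattern resembles the "recanting witness", or kite, that Avin, Shpitser, and Pearl (2005) identified as the obstacle to identifying path-specific effects. There, as here, one variable is asked to take different values along two paths. NEXP-completeness is known for some satisfiability problems in probabilistic causal logics (e.g., Bläser et al. 2025); our problem involves only two deterministic models.

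Section 2 reviews FH's framework. Section 3 introduces indirect dominance and proves the criterion. Section 4 bounds the number of combinations needed, and Section 5 gives the complexity results. We conclude in Section 6.

## 2 Causal Models, Focus, and Dominance

We use FH's extension of the structural-equations framework (Halpern and Pearl 2005), with slightly lighter notation.

Each variable $C$ has a fixed finite range $\mathcal R(C)$ with at least two elements. A *model* $M$ has a finite set of variables, each either *exogenous* or *endogenous*. Each variable $C$ has a *focus set* $\mathcal G^M(C)$, consisting of the other variables that the expert examined as possible causes of $C$. If $C$ is endogenous, it also has an equation $F^M_C$, which maps settings of $\mathcal G^M(C)$ to $\mathcal R(C)$. The *mechanism* of $C$ is its focus set together with its equation, or together with the fact that it is exogenous.

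The *focus graph* has an edge to $C$ from each member of $\mathcal G^M(C)$. The *parents* of $C$ are the variables on which $F^M_C$ actually depends. The resulting *parent graph* must be acyclic, but the focus graph need not be. (FH also require a model to have at least one variable of each kind. We omit this requirement. It can be restored by adding one isolated exogenous variable and one isolated constant to every model, which changes none of the relations below.)

Let $\vec x$ be a setting of a set $S$ of variables. A *solution of $M$ under $\vec x$* is an assignment $s$ to all the variables of $M$ that extends $\vec x$ and satisfies the equations of the endogenous variables outside $S$. As in FH, $S$ may contain exogenous variables. Each *context*, that is, each setting of the exogenous variables, determines one solution under $\vec x$, with $\vec x$ overriding the context on $S$. For $C\notin S$, let
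$$M[C\mid\vec x]=\{s(C): s\text{ is a solution of }M\text{ under }\vec x\}.$$

A *finding* of $M$ about $C$ is a pair $(\vec x,c)$, where $\vec x$ is a setting of $\mathcal G^M(C)$ and $c\in M[C\mid \vec x]$. Thus $c=F_C^M(\vec x)$ if $C$ is endogenous, and $c$ is arbitrary if $C$ is exogenous.

**Definition 2.1 (FH).** For a variable $C$ of both $M$ and $N$, we say that $M$ *can explain $N$ with respect to $C$*, written $M\succeq_C N$, if $\mathcal G^N(C)\subseteq\mathcal G^M(C)$ and
$$N[C\mid\vec x]\subseteq M[C\mid\vec x]\quad\text{for all settings $\vec x$ of }\mathcal G^N(C).$$
$M$ *dominates* $N$, written $M\succeq N$, if every variable $C$ of $N$ is in $M$ and satisfies $M\succeq_C N$.

Suppose that, for each variable shared by $M$ and $N$, one of the two models can explain the other. Form a model on all their variables by giving each shared variable its mechanism from the explaining model, and each other variable the only mechanism that it has. (If each model can explain the other, the two mechanisms are equal.) If the result is acyclic and dominates both $M$ and $N$, it is the *combination* $M\oplus N$. In all other cases, $M\oplus N$ is undefined. The focus graph of $M\oplus N$ is the union of the two focus graphs.

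We use the following facts throughout.

**Lemma 2.2.**

(a) If $C$ has the same mechanism in $M$ and $N$, then $M\succeq_C N$.

(b) If $M\succeq_C N$ and $M[C\mid\vec x]=\{c\}$ for some setting $\vec x$ of $\mathcal G^N(C)$, then $C$ is endogenous in $N$ and $F^N_C(\vec x)=c$.

(c) Let $H$ be a subgraph of the focus graph of $M$, and let $\vec u$ be a context. Define $M_{H,\vec u}$ to have focus graph $H$ and only endogenous variables, where the equation for $D$ maps $\vec x$ to the value of $D$ in $M$ under $\vec x$ in context $\vec u$. Then $M_{H,\vec u}$ is acyclic and $M\succeq M_{H,\vec u}$.

*Proof.* The findings about $C$ depend only on its mechanism, which gives (a). For (b), $N[C\mid\vec x]$ is a nonempty subset of $\{c\}$, whereas an exogenous variable can take at least two values. For (c), each parent of $D$ in $M_{H,\vec u}$ is a proper ancestor of $D$ in the parent graph of $M$, so there are no cycles. The context $\vec u$ explains every finding. ∎

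## 3 Combining Models Repeatedly

In this section, we identify the relation that holds between an expert's model and the result of later combinations, and determine when it preserves her findings.

### 3.1 Indirect dominance

**Definition 3.1.** A *chain of length $k$* from $M$ to $N$ is a sequence of models $M=M_0\succeq M_1\succeq\cdots\succeq M_k=N$. We write $M\succeq^k N$ if there is such a chain. $M$ *indirectly dominates* $N$, written $M\succeq^*N$, if $M\succeq^kN$ for some $k$.

Dominance is reflexive, so $M\succeq^kN$ implies $M\succeq^{k+1}N$. Focus graphs can only shrink along a chain. Chains capture repeated combination exactly.

**Proposition 3.2.** $M\succeq^kN$ iff there are models $N_1,\dots,N_k$ such that $M=(\cdots(N\oplus N_1)\oplus\cdots)\oplus N_k$.

*Proof.* A combination dominates its arguments, so the successive combinations, read backward, form a chain. Conversely, if $L\succeq L'$ then $L'\oplus L=L$. So given a chain, we can take $N_i=M_{k-i}$. ∎

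**Example 3.3.** Let the binary variables $A$, $B$, and $C$ stand for the drug, the enzyme, and recovery. All exogenous variables below have empty focus sets.

- In $N$, $A$ is exogenous and $C=A$, with focus set $\{A\}$.
- In $N_1$, $A$ and $B$ are exogenous and $C=B$, with focus set $\{A,B\}$.
- In $N_2$, $A$ is exogenous and $B=\neg A$, with focus set $\{A\}$.

Then $N\oplus N_1=N_1$, and $M=N_1\oplus N_2$ is defined, with equations $B=\neg A$ and $C=B$. So $M\succeq^2N$, although $M$ explains neither of $N$'s findings about $C$. In the order $N,N_2,N_1$, the second combination is undefined. □

If the later experts may examine whatever they like, the original model places no constraint on how the final one behaves.

**Proposition 3.4.** Let $N$ and $N'$ be any two models on the same set $W$ of variables. There is a model $M\succeq^2N$ such that, under every intervention on variables in $W$, the restrictions to $W$ of the solutions of $M$ are exactly the solutions of $N'$.

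*Proof.* Identify each range with a cyclic group. To get $M_1$ from $N$, add two exogenous variables $C'$ and $C''$ for each $C\in W$, with range $\mathcal R(C)$ and empty focus sets. Give $C$ the equation $C=C'-C''$ and the focus set $\mathcal G^N(C)\cup\{C',C''\}$. Then $C$ can take every value under every intervention on $\mathcal G^N(C)$, so $M_1\succeq N$.

To get $M$ from $M_1$, for each $C$ that is endogenous in $N'$, give $C'$ the equation $C'=C''+F^{N'}_C$ and the focus set $\mathcal G^{N'}(C)\cup\{C''\}$. This model is acyclic because $N'$ is. Under an intervention on variables in $W$, each solution of $M$ restricts to a solution of $N'$. Conversely, each solution of $N'$ extends to a solution of $M$, with arbitrary values for the variables $C''$. In particular, each $C'$ can take every value in $M$ with no intervention, so $M\succeq M_1$. ∎

### 3.2 When findings survive

Fix a directed graph $G$ with no self-loops, a subgraph $H$ of $G$, and a vertex $C$ of $H$. Think of $H$ as the focus graph of one expert, and of $G$ as that of the final model. Since $G$ is the union of the experts' focus graphs, it can be found without asking for any equations.

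Write $G(D)$ and $H(D)$ for the sets of in-neighbors of $D$, taking $H(D)=\emptyset$ if $D$ is not in $H$. Let $S=H(C)$. All paths are directed and have no repeated vertices, and $\pi[X,Y]$ is the part of the path $\pi$ from $X$ to $Y$.

**Definition 3.5.** A *kite for $C$* consists of

- two distinct paths in $G$ (the *arms*) from a vertex $V$ to a vertex $J$, which share only their endpoints, and
- a path in $G$ from $J$ to $C$ (the *tail*, which may be a single vertex), which meets the arms only at $J$,

where no vertex other than $V$ is in $S$. A path is *blind at $D$* if $D$ is one of its vertices other than the first, and no earlier vertex of the path is in $H(D)$. A kite is *blind* if one of its arms is blind at some vertex.

In Example 3.3, the paths $A\to B\to C$ and $A\to C$ are the arms of a kite, and the first is blind at $B$. Suppose instead that the first expert had examined the effect of $A$ on $B$. The kite would then not be blind, even if she had never examined the effect of $B$ on $C$.

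**Theorem 3.6.** The following are equivalent:

(a) There is no blind kite for $C$.

(b) For all models $M$ and $N$ with focus graphs $G$ and $H$, if $M\succeq^*N$ then $M\succeq_CN$.

(c) For all models $M$ and $N$ with binary variables and focus graphs $G$ and $H$, if $M\succeq^2N$ then $M\succeq_CN$.

The difficulty in proving (b) is that dominance supplies a separate context for each variable, and these contexts may disagree. The next lemma shows that, if there is no blind kite, the parts of them that matter can be pasted together.

**Lemma 3.7.** Suppose that there is no blind kite for $C$. Let $L\succeq L'$, where both focus graphs contain $H$ and are contained in $G$. Then $L'[C\mid\vec x]\subseteq L[C\mid\vec x]$ for every setting $\vec x$ of $S$.

*Proof.* Write $K(D)$ for $\mathcal G^{L'}(D)$, so $H(D)\subseteq K(D)\subseteq G(D)$ for each variable $D$ of $L'$. In this proof, "parent" always refers to $L$.

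Call a path in the parent graph *live* if it ends at $C$ and no vertex other than its first is in $S$. Let $A$ be the set of vertices at which live paths start; it includes $C$. Since the parent graph is acyclic, $A$ contains all parents of members of $A-S$. Call $Q$ a *successor* of $V$ if $Q\in A-S$ and $V$ is a parent of $Q$. Every vertex of $A$ other than $C$ has a successor, and $C$ has none.

*Step 1: assigning owners.* We assign to each $V\in A$ an *owner* $o(V)$, which is a variable of $L'$ in $A$. We require that $o(C)=C$ and that, for every successor $Q$ of $V$,
$$o(V)=\begin{cases}V&\text{if }V\in K(o(Q)),\\ o(Q)&\text{otherwise.}\end{cases}\tag{1}$$
Call $V$ *marked* if $o(V)=V$. If (1) holds along a live path, then induction backward along the path gives the following:

$(*)$ The owner of the first vertex of the path is the first marked vertex $D$ of the path, and no vertex before $D$ is in $K(D)$.

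We define $o$ in reverse topological order. When we reach $V$, we must check that all its successors prescribe the same value in (1). Suppose that $Q_1$ and $Q_2$ do not, and let $D_i=o(Q_i)$. Then $D_1\ne D_2$ and, without loss of generality, $V\notin K(D_1)$.

Choose live paths $\pi_i$ that begin with $V,Q_i$. Let $J$ be the first vertex after $V$ on $\pi_2$ that lies on $\pi_1$. We may assume that the two paths coincide from $J$ on. They then form a kite with arms $\pi_1[V,J]$ and $\pi_2[V,J]$. Applying $(*)$ to $\pi_1[Q_1,C]$ and using $V\notin K(D_1)$, we see that $\pi_1$ is blind at $D_1$. The kite is not blind, so $D_1$ must come strictly after $J$.

Thus $D_1$ is the first marked vertex of $\pi_1[J,C]$. Since $D_2\neq D_1$, the path $\pi_2$ has a marked vertex strictly between $V$ and $J$. Let $B$ be the last one. By $(*)$, the vertex following $B$ on $\pi_2$ has owner $D_1$. Since $B$ is marked, (1) gives $B\in K(D_1)$, so $B\to D_1$ is an edge of $G$.

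Now take $\pi_1[V,D_1]$ as one arm, $\pi_2[V,B]$ followed by this edge as the other arm, and $\pi_1[D_1,C]$ as the tail. This is a kite whose first arm is blind at $D_1$, a contradiction. So $o$ is well defined.

*Step 2: every $V\in A\cap S$ is marked.* Otherwise, by $(*)$, a live path from $V$ is blind at $D=o(V)$, and $V\notin K(D)$. Since $V\in S\subseteq K(C)$, we have $D\ne C$. So this path and the edge $V\to C$ are distinct, and are the arms of a blind kite.

*Step 3: pasting solutions.* Let $s'$ be a solution of $L'$ under $\vec x$. For each marked $D\notin S$, the pair $(s'|_{K(D)},s'(D))$ is a finding of $L'$. Since $L\succeq_DL'$, there is a solution $s_D$ of $L$ under $s'|_{K(D)}$ with $s_D(D)=s'(D)$. Define an assignment $s$ on $A$ by
$$s(V)=\begin{cases}s'(V)&\text{if $V$ is marked,}\\ s_{o(V)}(V)&\text{otherwise.}\end{cases}$$
This makes sense because, by $(*)$, the owner of an unmarked vertex is marked and is not in $S$. By Step 2, $s$ agrees with $\vec x$ on $A\cap S$.

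Let $Q\in A-S$ and $D=o(Q)$. Then $s(Q)=s_D(Q)$, whether or not $Q=D$. Let $V$ be a parent of $Q$. If $V\in K(D)$, then $V$ is marked by (1), so $s(V)=s'(V)=s_D(V)$. If $V\notin K(D)$, then $o(V)=D$, and again $s(V)=s_D(V)$. So $s$ and $s_D$ agree on $Q$ and its parents.

Moreover, $Q\notin K(D)$, either because $Q=D$ or by $(*)$. Hence, if $Q$ is endogenous in $L$, then $s_D$ satisfies its equation, and so does $s$.

Finally, take a context of $L$ that agrees with $s$ on the exogenous variables in $A-S$. By induction in topological order, the solution under $\vec x$ in this context agrees with $s$ on all of $A$. Therefore $s'(C)=s(C)\in L[C\mid\vec x]$. ∎

*Proof of Theorem 3.6.* Assume (a), and take a chain from $M$ to $N$. All its focus graphs lie between $H$ and $G$. Applying Lemma 3.7 to each link gives $N[C\mid\vec x]\subseteq M[C\mid\vec x]$ for all settings $\vec x$ of $S$. This proves (b), and (c) is a special case of (b).

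To show that (c) implies (a), suppose that there is a kite with arms $\alpha$ and $\beta$ from $V$ to $J$, where $\alpha$ is blind at $D$. If $D=J$ and $\beta$ is a single edge, then $\beta$ is also blind at $J$, and we exchange the arms. So we may assume that $\beta$ has an interior vertex if $D=J$.

Let $M$ have binary variables and focus graph $G$, where

- $V$ is exogenous;
- $J$ is the exclusive or of its predecessors on $\alpha$ and $\beta$;
- every other vertex of the kite is equal to its predecessor in the kite; and
- every variable outside the kite has the constant value 0.

An intervention on $S$ sets no vertex of the kite other than $V$, so the two arms carry the same value. Thus $M[C\mid\vec x]=\{0\}$ for every setting $\vec x$ of $S$.

To get $M'$ from $M$, delete from the focus set of $D$ all vertices that precede $D$ on $\alpha$, and replace the predecessor of $D$ on $\alpha$ by 0 in the equation for $D$. If $D=J$, its predecessor on $\beta$ is not on $\alpha$, so it stays in the focus set. Since $\alpha$ is blind at $D$, the focus graph of $M'$ still contains $H$.

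An intervention on $\mathcal G^{M'}(D)$ sets no vertex of $\alpha$ before $D$. In the context $V=0$ of $M$, these vertices all have value 0, so this context explains every finding of $M'$ about $D$. No other mechanism has changed, so $M\succeq M'$.

Let $N=M'_{H,\vec u}$, where $\vec u$ is the context $V=1$. By Lemma 2.2(c), $M'\succeq N$. If all the variables in $S$ are set to 1 in this context of $M'$, then $\alpha$ contributes 0 to $J$ and $\beta$ contributes 1. So $N[C\mid\vec 1]=\{1\}$. Thus $M\succeq^2N$ but $M\not\succeq_CN$, and (c) fails. ∎

The models in this counterexample have at most two contexts. So penalizing explanations that use many contexts, as FH propose, does not remove the problem.

The theorem also tells us exactly when dominance is transitive.

**Corollary 3.8.** Dominance is transitive on the class of models whose focus graphs are subgraphs of $G$ iff $G$ has at most one path from any vertex to any other.

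*Proof.* If paths are unique, no subgraph of $G$ contains a kite, so Theorem 3.6(b) applies to every variable.

Otherwise, take distinct paths $\pi$ and $\pi'$ with the same endpoints. Let $V$ be the last vertex of their longest common initial segment, and let $J$ be the next vertex of $\pi'$ that lies on $\pi$. Take $C=J$, and let $H$ consist of this vertex alone. Then $\pi[V,J]$ and $\pi'[V,J]$ are the arms of a blind kite, so Theorem 3.6(c) fails. ∎

### 3.3 Protecting earlier experts

Suppose that the decision-maker does not even know the focus graphs of the earlier experts. To be safe, she can replace her current model $L$ by $M$ only if $M$ dominates every model that $L$ dominates. This requirement is transitive, and it amounts to a small change in Definition 2.1.

**Proposition 3.9.** $M$ dominates every model that $L$ dominates iff the focus graph of $L$ is a subgraph of that of $M$ and $L[C\mid\vec x]\subseteq M[C\mid\vec x]$ for every variable $C$ of $L$ and every setting $\vec x$ of every *subset* of $\mathcal G^L(C)$.

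*Proof.* Suppose that the condition holds and $L\succeq N$. Then $\mathcal G^N(C)\subseteq\mathcal G^L(C)$, so $N[C\mid\vec x]\subseteq L[C\mid\vec x]\subseteq M[C\mid\vec x]$ for each setting $\vec x$ of $\mathcal G^N(C)$.

Conversely, suppose that $M$ dominates every model that $L$ does. Then $M\succeq L$, which gives the inclusion of focus graphs. Let $\vec x$ be a setting of $X\subseteq\mathcal G^L(C)$, and suppose that $C$ has value $c$ in $L$ under $\vec x$ in context $\vec u$. Let $H'$ be the graph on $X\cup\{C\}$ consisting of the edges from $X$ to $C$. Then $L\succeq L_{H',\vec u}$, and $(\vec x,c)$ is a finding of $L_{H',\vec u}$. So $c\in M[C\mid\vec x]$. ∎

## 4 The Number of Combinations Needed

Two combinations suffice in Proposition 3.4 and Theorem 3.6, so one might expect $\succeq^*$ to equal $\succeq^2$. In fact, reaching a *specified* model can take almost one combination for each new focus edge.

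To control the models in a chain, we need a way to stop a variable from becoming exogenous.

**Lemma 4.1.** Let $M_0\succeq\cdots\succeq M_k$, and let $Y$ and $E$ be binary variables with $E\in\mathcal G^{M_k}(Y)$. Suppose that, in $M_0$, the variable $Y$ is endogenous and its equation gives 0 whenever $E=0$. Then the same is true in every $M_t$.

*Proof.* Suppose that the claim holds for $M_t$. We have $E\in\mathcal G^{M_{t+1}}(Y)$, and $M_t[Y\mid\vec x]=\{0\}$ for each setting $\vec x$ of this set in which $E=0$. Now apply Lemma 2.2(b). ∎

**Theorem 4.2.**

(a) If $M\succeq^*N$ and the focus graph of $M$ has $d$ more edges than that of $N$, then $M\succeq^{d+1}N$. In particular, if $M$ has $n$ variables, then $n(n-1)+1$ combinations suffice.

(b) For every $m\geq 1$, there are models $M\succeq^*N$ on $3m+O(\log (m+1))$ binary variables, with $d=m^2+m$, such that every chain from $M$ to $N$ has length at least $m^2$.

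*Proof.* For (a), suppose that $L\succeq L'\succeq L''$ and the focus graphs of $L$ and $L'$ have the same edges. The variables of $L$ that are not in $L'$ are then isolated. By Lemma 2.2(b), each variable of $L'$ that is endogenous in $L$ has the same equation in $L'$. So every solution of $L'$ under an intervention extends to a solution of $L$ under that intervention, and hence $L\succeq L''$. It follows that, in a shortest chain, every link except perhaps the last removes an edge.

For (b), both models have the following variables:

- exogenous variables $E$ and $Z$;
- two blocks of $\lceil\log_2(m+1)\rceil$ exogenous variables each, which we read as integers $I$ and $P$; and
- endogenous variables $T_i$, $Y_i$, and $C_i$, for $1\le i\le m$.

Let $\theta_i$ be the condition $E=1\wedge Z=0\wedge I=i$. In both models,
$$Y_j=1\quad\text{iff}\quad P=j\ \text{ and }\ T_1+\cdots+T_m=I.$$
The remaining equations are as follows.

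| | in $M$ | in $N$ |
|---|---|---|
| $T_i$ | $E\wedge Z$ | $E$ |
| $C_i$ | $\theta_i\wedge Y_1\wedge\cdots\wedge Y_m$ | $\theta_i$ |

Exogenous variables have empty focus sets. The focus set of an endogenous variable consists of the variables mentioned in its equation. Intuitively, $\sum_lT_l$ is a clock, and $C_i$ can shed its conjuncts only one at a time, and only while the clock reads $i$.

We first give a chain. For $i=1,\dots,m$ in turn, change the mechanism of $T_i$ to the one in $N$. Then remove $Y_1,\dots,Y_m$ from the equation and focus set of $C_i$, one in each link. A context with $Z=1$ explains the change to $T_i$. A context with $P=j$ explains the removal of $Y_j$. Indeed, if the intervention falsifies $\theta_i$, both equations give 0. If it satisfies $\theta_i$, then exactly $T_1,\dots,T_i$ have value 1, so $Y_j=1$.

Now consider any chain $M=M_0\succeq\cdots\succeq M_k=N$. The focus set of $Y_j$ never changes, so neither does its equation, by Lemma 2.2(b). By Lemma 4.1, each $T_l$ is endogenous throughout, with a focus set contained in $\{E,Z\}$. So in $M_t$, setting $E=1$ and $Z=0$ gives $\sum_lT_l$ a value $\tau_t$ that does not depend on the context.

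Let $\vec x_{i,t}$ be the unique setting of $\mathcal G^{M_t}(C_i)$ that satisfies $\theta_i$ and gives the value 1 to each $Y_j$ in this set. We claim that if $(\vec x,1)$ is a finding of $M_t$ about $C_i$, then $\vec x=\vec x_{i,t}$. This is clear for $t=0$. If $(\vec x,1)$ is a finding of $M_{t+1}$, then $M_t$ has a solution $s$ under $\vec x$ with $s(C_i)=1$. The restriction of $s$ to $\mathcal G^{M_t}(C_i)$, paired with 1, is a finding of $M_t$. By induction, $s$ extends $\vec x_{i,t}$, so $\vec x=\vec x_{i,t+1}$.

The model $N$ does have the finding $(\vec x_{i,k},1)$. Applying the same reasoning backward from $N$ shows that, for all $i$ and all $t<k$, the model $M_t$ has a solution $s_{i,t}$ under $\vec x_{i,t+1}$ that extends $\vec x_{i,t}$.

Suppose that the edge $Y_j\to C_i$ is removed between $M_t$ and $M_{t+1}$. Then $s_{i,t}$ satisfies the equation for $Y_j$ and gives it the value 1. So $\tau_t=i$, and $P=j$ in $s_{i,t}$. Thus $t$ determines $i$, and then $j$. Each link therefore removes at most one of these $m^2$ edges, and $k\ge m^2$. ∎

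Every segment of a shortest chain is itself shortest, so the relations $\succeq^1,\succeq^2,\succeq^3,\dots$ are all different.

## 5 Computational Complexity

We consider three problems: testing the criterion of Theorem 3.6, deciding indirect dominance, and finding an order in which a given panel can be combined.

A model is given by listing its ranges, its focus sets, and a Boolean circuit for each equation. The variables are listed so that each circuit reads only earlier ones. Our lower bounds use only binary variables and Boolean formulas.

The first problem is easy, even if the focus graph has cycles.

**Theorem 5.1.** Given $G$, $H$, and $C$, we can decide in polynomial time whether there is a blind kite for $C$.

*Proof.* Delete from $G$ all edges into $S=H(C)$. The kites are unchanged, and the condition on $S$ in Definition 3.5 now holds automatically. For an edge $e$, let $R_e$ be the set of vertices from which $C$ can be reached without using $e$. We claim that there is a blind kite iff there are an edge $e$, with head $D$, and a vertex $V\in R_e$ such that

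1. some path $\rho$ from $V$ to $D$ ends with $e$, avoids $H(D)$, and has no interior vertex in $R_e$; and
2. some path $\pi$ from $D$ to $C$ avoids $V$.

For each $e$ and $V$, these are reachability tests, so the claim proves the theorem.

Suppose that an arm $\alpha$ of a kite is blind at $D$, and let $e$ be the edge of $\alpha$ into $D$. The first vertex of $\alpha$ is in $R_e$, by way of the other arm and the tail. Let $V$ be the last vertex of $\alpha$ before $D$ that is in $R_e$. Then $\alpha[V,D]$ satisfies condition 1. The rest of $\alpha$, followed by the tail, satisfies condition 2.

Conversely, suppose that the conditions hold. Let $\sigma$ be a path from $V$ to $C$ that avoids $e$. The path $\pi$ also avoids $e$, since it starts at $D$. So all vertices of $\sigma$ and $\pi$ are in $R_e$, and neither path meets the interior of $\rho$. Let $J$ be the first vertex of $\sigma$ that lies on $\pi$. Take $\rho$ followed by $\pi[D,J]$ as one arm, $\sigma[V,J]$ as the other, and $\pi[J,C]$ as the tail. The arms are distinct, since only the first contains $e$. So this is a kite, and its first arm is blind at $D$. ∎

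If no variable of $N$ has a blind kite, then $M\succeq^*N$ iff $M\succeq N$, which is a $\Pi_2^P$ condition. In general, the problem is much harder, even with just one intermediate model.

**Theorem 5.2.** Deciding whether $M\succeq^*N$ is NEXP-complete. So is deciding whether $M\succeq^kN$, for each fixed $k\ge2$. Hardness holds even if $M$ and $N$ have the same variables, all of them binary.

*Proof.* By Theorem 4.2(a), we need only consider chains of polynomial length. All their variables are variables of $M$. In nondeterministic exponential time, we can guess the intermediate models, with their equations written as tables, and check acyclicity and dominance by enumeration.

For hardness, we use *dependency quantified Boolean formulas*. An instance consists of a Boolean formula $\varphi(\vec X,Y_1,\dots,Y_r)$ and sets $\vec X_1,\dots,\vec X_r\subseteq\vec X$. It is *true* if there are Boolean functions $f_1,\dots,f_r$ such that
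$$\varphi\big(\vec X,f_1(\vec X_1),\dots,f_r(\vec X_r)\big)$$
holds for all values of $\vec X$. Deciding whether an instance is true is NEXP-complete (Peterson, Reif, and Azhar 2001).

Given an instance, let $\vec W=\vec X\cup\{E,E',Z\}$ and $\psi=\neg E\vee\neg E'\vee\varphi$, where $E$, $E'$, and $Z$ are new. In both $M$ and $N$, the variables in $\vec W$ are exogenous and have empty focus sets. The other mechanisms are as follows.

| | equation in $M$ | focus set in $M$ | equation in $N$ | focus set in $N$ |
|---|---|---|---|---|
| $Y_j$ | $E\wedge Z$ | $\vec X_j\cup\{E,E',Z\}$ | $0$ | $\{E\}$ |
| $C$ | $\psi$ | $\vec W\cup\{Y_1,\dots,Y_r\}$ | $1$ | $\vec W$ |

It suffices to show that $M\succeq^2N$ if the instance is true, and that the instance is true if $M\succeq^*N$.

Suppose that $f_1,\dots,f_r$ witness that the instance is true. To get $M'$ from $M$, remove $Z$ from the focus set of each $Y_j$, and give $Y_j$ the equation $E\wedge E'\wedge f_j(\vec X_j)$. Then $M\succeq M'$: given an intervention on the new focus set of $Y_j$, choose a context in which $Z$ has the value of $E'\wedge f_j(\vec X_j)$. Also $M'\succeq N$: a context with $E'=0$ explains the findings about $Y_j$, and $C=1$ in $M'$ under every setting of $\vec W$.

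Conversely, let $M=M_0\succeq\cdots\succeq M_k=N$ be a chain. By Lemma 4.1, each $Y_j$ is endogenous in every $M_t$. Let $g_j$ be the equation for $Y_j$ in the last model of the chain in which $Y_j$ belongs to the focus set of $C$. Since focus sets only shrink, $g_j$ is a function of $\vec X_j\cup\{E,E',Z\}$.

We claim that $C$ is endogenous in $M_t$, and that its equation is the result of substituting $g_j$ for $Y_j$ in $\psi$ for each $Y_j\notin\mathcal G^{M_t}(C)$. This holds for $t=0$. Assume it for $t$, and let $\vec x$ be a setting of $\mathcal G^{M_{t+1}}(C)$. This set contains $\vec W$. So in $M_t$ under $\vec x$, each $Y_j\in\mathcal G^{M_t}(C)-\mathcal G^{M_{t+1}}(C)$ takes the value given by $g_j$, whatever the context. Thus $M_t[C\mid\vec x]$ contains only the claimed value, and Lemma 2.2(b) gives the claim for $t+1$.

For $t=k$, the claim says that $\psi(\vec W,g_1,\dots,g_r)$ is identically 1. Fixing $E=E'=1$ and $Z=0$ in the functions $g_j$ gives the required functions $f_j$. ∎

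In Theorem 5.2, the intermediate experts are unknown. Suppose instead that the whole panel is given. As Example 3.3 shows, the order in which the experts are heard can determine whether their models can be combined.

**Theorem 5.3.** Given models $N_1,\dots,N_k$, it is $\Sigma_3^P$-complete to decide whether $(\cdots(N_{\sigma(1)}\oplus N_{\sigma(2)})\oplus\cdots)\oplus N_{\sigma(k)}$ is defined for some permutation $\sigma$. Hardness holds even if all variables are binary.

*Proof.* For membership, guess $\sigma$. Each successive combination is assembled from mechanisms in the input, so it has polynomial size. Its parent graph can be computed with NP queries, and each can-explain test is a $\Pi_2^P$ query.

For hardness, we reduce from the truth of formulas $\exists\vec A\,\forall\vec X\,\exists\vec Y\,\varphi$ with $\vec A$ nonempty, which is $\Sigma_3^P$-complete (Stockmeyer 1976). Let $Z$ and $C$ be new variables. The panel consists of the following models, in which exogenous variables have empty focus sets.

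- In $N$, the variables $\vec X$ and $Z$ are exogenous, and $C=1$, with focus set $\vec X\cup\{Z\}$.
- In $L$, the variables $\vec X$, $\vec Y$, and $Z$ are exogenous. Each $A_j$ has the equation $A_j=0$ and an empty focus set. The equation for $C$ is $\neg Z\vee\varphi$, and its focus set consists of all the other variables.
- For each $A_j$ there is a model $L_j$, in which $Z$ is exogenous and $A_j=Z$, with focus set $\{Z\}$.

Suppose that $\forall\vec X\exists\vec Y\varphi$ holds when $\vec A=\vec a$. Start with $L$, and add the models $L_j$ with $a_j=1$, then $N$, and then the remaining $L_j$. Adding $L_j$ changes only the mechanism of $A_j$, and a context with $Z=0$ explains the old finding $A_j=0$. So these combinations are defined. When $N$ is added, setting $Z=1$ in the current model gives $\vec A=\vec a$. The current model therefore dominates $N$, and this combination is defined as well.

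Conversely, suppose that some order succeeds, and consider the step at which the later of $L$ and $N$ is added. One argument of this combination has $N$'s mechanism for $C$, and the other has $L$'s. The result has $L$'s, because its focus set is strictly larger. In the result, each $A_j$ has equation $0$ or $Z$; let $a_j=1$ exactly in the second case. The result explains $N$'s findings about $C$, including those with $Z=1$. So $\forall\vec X\exists\vec Y\varphi$ holds when $\vec A=\vec a$. ∎

## 6 Conclusion

A model that explains its predecessor need not explain what its predecessor explained. We have shown exactly when the focus areas rule out such a loss. A decision-maker can run this test before collecting any equations, and it tells her which findings she must keep and recheck. If she keeps nothing but the current model, she can use the stronger test of Proposition 3.9 at each step. Determining afterward whether a given expert could have contributed to her model is NEXP-complete.

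Our criterion uses only the focus graphs, so a blind kite shows that a loss is possible, not that one has occurred. It would be useful to have a similar characterization for a decision-maker who also knows the parent graphs, or who knows that the equations are monotone. The same question can be asked of the relation of Alrajeh, Chockler, and Halpern, which is not transitive either.
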